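# Global–Local Regularization with Finitely Many Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Datta, Polson and Sokolov (2025) estimate ordered prior variances by marginal likelihood and propose blockwise constant variances as an extension. Their risk bound carries a logarithm of the signal-to-noise ratio. We determine how far that factor can be reduced when the prior variances take at most $k$ positive values.

There are $p$ normal means with unit noise. Only the first $s$ may be nonzero, and their squares are decreasing and at most $R\ge1$. Marginal likelihood over ordered $k$-block profiles has worst-case risk $(1+o(1))\,s\log R/k^2$, provided that $\log R/k^2\to\infty$, $s/k\to\infty$ and $s\ge\log(ep)$.

A hyperprior can do much better, and we find the limit. Among all hyperpriors and nonnegative likelihood penalties that satisfy a mild condition at the origin, the smallest possible ratio of worst-case risk to $s$, maximized over $s$, is $\ell+O(\ell^{3/4})$. Here $\ell$ is the $k$-fold iterated logarithm of $\min(p,\sqrt R)$, and the constants do not depend on $k$. In the infinite sequence model, with unbounded signals and fixed $k$, the optimal growth of the risk is $s$ times the $k$-fold logarithm of $s$. That statement covers every hyperprior on finitely supported $k$-scale profiles.

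**Keywords:** adaptation, block priors, empirical Bayes, lower bounds, marginal likelihood.

## 1 Introduction

Gaussian shrinkage priors differ in how many variances they use. Ridge regression and the $g$-prior use one, while global–local priors give every coordinate its own. Block priors lie in between: the coordinates share a few variances, and the data may decide which coordinates share them.

Datta, Polson and Sokolov (2025), following Deaton (1980), fit a decreasing sequence of variances by marginal likelihood. Over their ordered sparse class $\Theta_\downarrow(s,R)$, with unit noise and $R\ge1$, the minimax risk has order $s$. For a cross-fitted version of their rule, and conditionally on a binning event, they state the bound
$$C\,s\log(ep/s)\log(1+R).$$
Their discussion suggests treating blockwise constant profiles in the same way.

We ask how far the factor $\log(1+R)$ can be improved in that extension. One might expect a single block to suffice, since the profile with variance $R$ on the first $s$ coordinates has risk at most $s$. This expectation fails when the profile must be learned. Our results are as follows.

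1. **A lower bound.** Consider any hierarchical or penalized empirical Bayes rule with $k$ scales that satisfies a condition at the origin (Assumption 1). For some $s$, its risk exceeds $s$ by essentially the $k$-fold iterated logarithm of $\min(p,\sqrt R)$. The blocks may be data dependent and need not be ordered or contiguous.
2. **A matching construction.** An explicit hyperprior on ordered $k$-block profiles attains this factor with leading constant one.
3. **The cost of plain marginal likelihood.** Over ordered $k$-block profiles its factor is asymptotically $\log R/k^2$, when this quantity and $s/k$ diverge and $s\ge\log(ep)$.

To reach the minimax rate, plain marginal likelihood therefore needs a number of blocks of order $\sqrt{\log R}$, as long as $s\ge\max\{2k,\log(ep)\}$. Under Assumption 1, the number needed by the best hyperprior is $\log^*\min(p,\sqrt R)$, up to an additive constant.

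Section 2 defines the rules and reviews earlier work, and Section 3 gives the translation to regression. Section 4 states the risk bounds, Section 5 treats the posterior distribution, and Section 6 discusses scope. The proofs are in the appendices.

## 2 Global and Local Scales

We observe
$$Y_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,1),\qquad i=1,\dots,p.$$
For known noise variance $\sigma^2/n$, multiply all risks by $\sigma^2/n$ and replace $R$ by $Rn/\sigma^2$. The letter $C$ denotes a universal constant that may change from line to line.

A *profile* $v\in[0,\infty)^p$ specifies independent priors $\theta_i\sim N(0,v_i)$. Put $m_i=1+v_i$ and $f_i=1-1/m_i$, so that the posterior of $\theta_i$ is $N(f_iY_i,f_i)$. Define
$$Q(v;y)=\sum_i\Big(\log m_i+\frac{y_i^2}{m_i}\Big),\qquad L(v;y)=\|y\|^2-Q(v;y)=\sum_i\big(f_iy_i^2-\log m_i\big).$$
Then $e^{L/2}$ is the marginal likelihood of $v$ relative to the zero profile.

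Let $\mathcal V_k$ be the set of profiles with at most $k$ distinct positive entries. Zero entries are allowed in addition. Let $\mathcal V_k^\downarrow$ consist of the nonincreasing members of $\mathcal V_k$.

### 2.1 Hierarchical and empirical Bayes rules

A *$k$-scale rule* is an estimator of one of two kinds. Each has a log evidence $W$.

* **Hierarchical.** The estimator is the posterior mean under a probability distribution $\pi$ on $\mathcal V_k$, and $W(y)=\log\int e^{L(v;y)/2}\pi(dv)$.
* **Empirical.** The estimator is $\hat\theta_i=\hat f_iY_i$, where $\hat v$ is a measurable maximizer of $L(v;Y)/2-\operatorname{pen}(v)$ for a penalty $\operatorname{pen}:\mathcal V_k\to[0,\infty]$. The maximum is assumed finite and attained, and $W$ is its value.

In both cases $W$ is convex and is even in each coordinate, and
$$\hat\theta=\nabla W(Y)\ \text{ almost everywhere},\qquad W(y)\le\tfrac12\sup_{v\in\mathcal V_k}L(v;y).\tag{1}$$
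For hierarchical rules the gradient identity is the familiar posterior mean formula (Brown, 1971). For empirical rules it holds because $(\hat f_iy_i)_i$ is a subgradient of $W$ at $y$.

### 2.2 Example: one scale

Take $k=1$, as in the empirical Bayes variable selection of George and Foster (2000). A few means of size $\sqrt R$ force the common variance to be large. Every further coordinate admitted to the model then adds about $\log R$ to $Q$, so means somewhat smaller than $\sqrt{\log R}$ are discarded.

This mechanism is the *conditional Lindley paradox* of Som, Hans and MacEachern (2016), which is the closest earlier work. They study Bayes factors as some coefficients tend to infinity, and they remove the paradox by giving prespecified blocks their own scales. Porwal and Rodriguez (2024) learn the blocks from the data. Our results measure how much of the effect survives in worst-case risk when $k$ learned blocks are available.

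### 2.3 Block priors and ordered priors

Gaussian slabs with a fixed variance overshrink large signals, which motivates heavier tails (Johnstone and Silverman, 2004; Castillo and van der Vaart, 2012). Gao and Zhou (2016) obtain adaptive rates without logarithmic factors from geometrically growing blocks, which use about $\log s$ scales on the first $s$ coordinates.

Gao, van der Vaart and Zhou (2020) obtain optimal rates for unbounded signals from an elliptical Laplace prior on a finite list of models. Their model weights cancel the normalizing constants of that prior. We borrow this cancellation, and Remark 1 explains why their result is compatible with our lower bound.

Ma, Foster and Stine (2015) prove oracle inequalities for marginal likelihood over all decreasing profiles. Gao, Han and Zhang (2020) find a double logarithm in the minimax risk for monotone means with few pieces. In their problem the truth has few pieces, whereas here the restriction is on the prior.

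We are not aware of earlier sharp risk bounds in terms of the number of prior scales.

## 3 Regression in Canonical Coordinates

Suppose that $Y=X\beta+\varepsilon$ with standard Gaussian noise. Let the columns of $U$ be an ordered orthonormal basis of the column space of $X$, obtained for example from singular vectors or orthogonal polynomials.

Then $U^\top Y$ follows the model of Section 2 with $\theta=U^\top X\beta$ and $p=\operatorname{rank}X$. The prediction loss $\|X(\hat\beta-\beta)\|^2$ equals $\|\hat\theta-\theta\|^2$. A profile in $\mathcal V_k$ is a block $g$-prior on a subset of the columns of $U$, with at most $k$ values of $g$. Our finite-dimensional results therefore apply to the prediction risk of these priors.

## 4 Risk bounds for shrinkage with $k$ scales

**Assumption 1 (Evidence at the origin).** $W(0)\ge-p$.

A hierarchical rule satisfies the assumption if $\pi\{\sum_iv_i\le p\}\ge e^{-p/2}$. An empirical rule satisfies it if $\operatorname{pen}(0)\le p$.

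**Definition 1 (Ordered class and adaptation ratio).** For $1\le s\le p$ and $R\in[1,\infty]$, let
$$\Theta_\downarrow(s,R)=\{\theta\in\mathbb R^p:\ R\ge\theta_1^2\ge\dots\ge\theta_s^2,\ \ \theta_i=0\text{ for }i>s\}.$$
For an estimator $\hat\theta$, put
$$\mathcal R(s,R)=\sup_{\theta\in\Theta_\downarrow(s,R)}\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad A=\max_{1\le s\le p}\frac{\mathcal R(s,R)}{s}.$$

For $x\ge1$, define
$$\ell_0(x)=x,\qquad \ell_{j+1}(x)=1+\log\ell_j(x),\qquad \log^*x=\min\{j:\ell_j(x)\le2\}.$$
For fixed $k$, the function $\ell_k$ is asymptotic to the $k$-fold iterated logarithm.

**Theorem 1 (Optimal adaptation with $k$ scales).** Let $k,p\ge1$ and $R\in[1,\infty]$, and put $\ell=\ell_k(p\wedge\sqrt R)$.

(a) Every $k$-scale rule satisfying Assumption 1 has
$$A\ge\ell-11\,\ell^{3/4}.$$

(b) There is a hyperprior $\pi_{k,R}$ on $\mathcal V_k^\downarrow$, with mass at least $1/2$ at zero, whose posterior mean satisfies
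$$\mathcal R(s,R)\le s\Big\{\ell_k(s\wedge\sqrt R)+C\,\ell_k(s\wedge\sqrt R)^{1/2}\Big\}\qquad\text{for all }s\le p.$$
In particular, this rule satisfies Assumption 1 and has $A\le\ell+C\sqrt\ell$.

The rule in (a) may depend on $k$, $p$ and $R$. The hyperprior in (b) does not depend on $s$, and $\pi_{k,\infty}$ requires no bound on the signal.

**Remark 1 (Role of Assumption 1).** Some condition is needed when $p$ is finite. For $R<\infty$, give the profile $v_i=R\,1\{i\le b\}$ a weight proportional to $(1+R)^{b/2}e^{-2b}$, for $0\le b\le p$. This one-scale rule has $A\le C$; see the end of Appendix A. For large $R$, however, the prior puts nearly all of its mass on the full model. The weights of Gao, van der Vaart and Zhou (2020) likewise grow with the model dimension when specialized to nested models. Such weights cannot be normalized over infinitely many models.

**Theorem 2 (Plain marginal likelihood).** Let $\hat v$ be any measurable maximizer of $L(\cdot\,;Y)$ over $\mathcal V_k^\downarrow$, and let $\hat\theta_i=\hat f_iY_i$. For $1\le R<\infty$, put $u=(\log R)/k^2$. Then, for all $s\le p$,
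$$\mathcal R(s,R)\le su+Cs(1+\sqrt u)+13\log(ep).$$
If $s\ge\log(ep)$, then also
$$\mathcal R(s,R)\ge(s-k)u-Csu^{3/4}.$$

**Corollary 3 (Number of scales needed).** Let $k,s,p,R$ vary along any sequence.

(a) A bounded adaptation ratio is attainable by $k$-scale rules satisfying Assumption 1 if and only if $k\ge\log^*(p\wedge\sqrt R)-O(1)$.

(b) If $s\ge\max\{2k,\log(ep)\}$, the rule of Theorem 2 has $\mathcal R(s,R)=O(s)$ if and only if $\log R=O(k^2)$.

*Proof.* The sequence $\ell_k(x)$ is bounded exactly when $\log^*x-k$ is bounded above. Now apply Theorems 1 and 2. ∎

**Remark 2 (The unrestricted isotonic rule).** When $k\ge s$, the proof of Theorem 2 gives $\mathcal R(s,R)\le Cs+13\log(ep)$, with no dependence on $R$. Our lower bounds thus concern the blockwise extension proposed by Datta et al. They do not say that unrestricted isotonic marginal likelihood needs the factor $\log(1+R)$.

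With infinitely many coordinates, no condition at the origin is required.

**Corollary 4 (Infinite sequence model).** Let $p=\infty$ and fix $k$. For every probability distribution on finitely supported profiles with at most $k$ distinct positive entries, the posterior mean satisfies
$$\limsup_{s\to\infty}\frac{\mathcal R(s,\infty)}{s\,\ell_k(s)}\ge1.$$
Equality holds for a hyperprior on nonincreasing profiles.

## 5 Concentration Results

The upper bound in Theorem 1 holds for the whole posterior, and it does not use the ordering of the means.

**Theorem 5 (Posterior second moment).** Let $\Pi(\cdot\mid Y)$ be the posterior under $\pi_{k,R}$, with $p$ finite or infinite. Suppose that $\theta_i=0$ for $i>s$, where $1\le s\le p$, and that $\max_i\theta_i^2\le R$. With $\bar\ell=\ell_k(s\wedge\sqrt R)$,
$$\mathbb E_\theta\int\|\vartheta-\theta\|^2\,\Pi(d\vartheta\mid Y)\le s\big(\bar\ell+C\bar\ell^{1/2}\big).$$
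Consequently $\mathbb E_\theta\Pi(\|\vartheta-\theta\|^2>Ms\bar\ell\mid Y)\le C/M$ for every $M>0$.

The posterior second moment about $\theta$ is at least the squared error of the posterior mean. Theorem 5 therefore implies Theorem 1(b). For the same reason, the lower bounds of Theorem 1(a) and Corollary 4 also apply to posterior second moments.

## 6 Discussion

The factor $\log(1+R)$ reflects a real cost once the number of blocks is limited. Marginal likelihood spends its blocks on distinguishing large variances from larger ones, although all of them give shrinkage weights close to one. It may then have no block left for moderate signals. Our hyperprior removes this incentive by cancelling the determinant in the marginal likelihood. The iterated logarithm is the cost of making the resulting weights summable.

The constants have not been optimized, and Theorem 1(a) is informative only for extremely large $p$ and $R$. Its content is structural: under Assumption 1, no fixed number of scales gives the minimax rate uniformly, while a very slowly growing number does. Our lower bounds concern risk and posterior second moments. We have not proved a corresponding lower bound for contraction in probability, and we assume a known noise variance throughout.

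## Appendix A. Proofs of Theorems 1 and 5

### Proof outline

For the lower bound we study
$$J(\theta)=\|\theta\|^2-2\,\mathbb E_\theta W(Y).$$
For a hierarchical rule, this is twice the Kullback–Leibler divergence from the law of $Y$ to the prior predictive law. Links between this divergence and quadratic risk are well known; see George, Liang and Xu (2006). We use the fact that the gradient of $J$ is minus twice the bias, so a rule with small risk cannot let $J$ grow quickly. We then exhibit a signal with $k+1$ levels at which $J$ is large for every $k$-scale rule.

For the upper bound we construct the hyperprior and compare the posterior weight of each poor profile with that of a better one.

### The lower bound

By (1), Theorem 1(a) follows from the next lemma.

**Lemma 6.** Let $W:\mathbb R^p\to\mathbb R$ be convex and even in each coordinate. Suppose that $W(0)\ge-p$ and $W(y)\le\frac12\sup_{v\in\mathcal V_k}L(v;y)$ for all $y$. Then the estimator $\hat\theta=\nabla W(Y)$ has $A\ge\ell-11\ell^{3/4}$, where $\ell=\ell_k(p\wedge\sqrt R)$.

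*Proof.* We may assume $\ell>11^4$. Put $u=\ell-3\log\ell$, so that $u\ge100$. Since $3\log\ell\le2\ell^{3/4}$, it suffices to show $A\ge u-9u^{3/4}$. We may therefore also assume $A<u$.

**Step 1: the signal.** Define
$$u_0=u,\qquad u_j=u_{j-1}^2e^{u_{j-1}}\quad(1\le j\le k).$$
Let $z(x)=x+3\log x$. Since $z(u_j)\le2u_j$,
$$\ell_1(z(u_j))\le1+\log2+u_{j-1}+2\log u_{j-1}\le z(u_{j-1}).$$
Iterating gives $\ell_k(z(u_k))\le z(u)\le\ell$. As $\ell_k$ is strictly increasing, $u_k\le p\wedge\sqrt R$.

Put $\mu_0=1$, $\mu_j=e^{u_{j-1}}$ for $1\le j\le k$, and $\mu_{k+1}=\infty$. For $0\le j\le k$, let $\alpha_j=\sqrt{\mu_ju_j}$. Then $\alpha_0=\sqrt u$ and $\alpha_j=u_j/u_{j-1}$ for $j\ge1$. Both $u_j$ and $\alpha_j$ at least double at each step, and $\alpha_k\le\sqrt R$.

For $j\ge1$, let $g_j=\lceil pu/u_j\rceil$ and $s_j=g_j+\dots+g_k$. Because $u_k\le p$,
$$g_j\le2pu/u_j,\qquad s_j\le4pu/u_j,\qquad s_1\le p/u.$$
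Put $g_0=p-s_1$ and $s_0=p$. Divide the coordinates, from left to right, into groups $G_k,\dots,G_0$ of sizes $g_k,\dots,g_0$. Let $\theta^*_i=\alpha_j$ on $G_j$. Note that
$$g_ju_j\ge pu-p\qquad(0\le j\le k).\tag{2}$$

**Step 2: every $k$-scale profile fits badly.** Let $Y=\theta^*+\varepsilon$ and $v\in\mathcal V_k$. One of the $k+1$ intervals $(\mu_j,\mu_{j+1}]$, $0\le j\le k$, contains none of the $m_i$.

For that $j$ and each $i\in G_j$, either $m_i\le\mu_j$ or $\log m_i>u_j$. Writing $\varepsilon_i^-=\max(-\varepsilon_i,0)$, we obtain
$$\log m_i+\frac{Y_i^2}{m_i}\ge u_j\min\Big(1,\frac{Y_i^2}{\alpha_j^2}\Big)\ge u_j\Big(1-\frac{2\varepsilon_i^-}{\alpha_j}\Big).$$
The other terms of $Q$ are nonnegative. By (2),
$$\inf_{v\in\mathcal V_k}Q(v;Y)\ge pu-p-\sum_{j=0}^k\frac{2u_j}{\alpha_j}\sum_{i\in G_j}\varepsilon_i^-.$$
Since $2\mathbb E\varepsilon_i^-\le1$, the double sum has expectation at most
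$$p\sqrt u+2pu\sum_{j\ge1}\alpha_j^{-1}\le p\sqrt u+p.$$
The upper bound on $W$ gives $J(\theta^*)\ge\mathbb E\inf_vQ(v;Y)-p$. Hence
$$J(\theta^*)\ge p(u-\sqrt u-3).\tag{3}$$

**Step 3: small risk limits the growth of $J$.** Convexity and evenness give $W\ge W(0)\ge-p$, so $J(0)\le2p$. Also $W(y)\le\|y\|^2/2$, so the gradient of the convex function $W$ grows at most linearly. We may therefore differentiate under the expectation:
$$\partial_iJ(\theta)=2(\theta_i-\mathbb E_\theta\hat\theta_i).$$
The function $\mathbb E_\theta W(Y)$ is convex and even in $\theta_i$. Thus $\mathbb E_\theta\hat\theta_i\ge0$ whenever $\theta_i\ge0$.

Move from $0$ to $\theta^*$ in stages $j=k,k-1,\dots,0$. In stage $j$, raise the common value $t$ on $G_j$ from $0$ to $\alpha_j$. During this stage $\theta\in\Theta_\downarrow(s_j,R)$, so the bias has squared norm at most $As_j$. The sign condition and Cauchy–Schwarz give
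$$\frac{dJ}{dt}\le2\min\big(g_jt,\sqrt{g_jAs_j}\big)\le2s_j\min(t,\sqrt A).$$
The stages $j\ge1$ together add at most
$$2\sqrt A\sum_{j\ge1}s_j\alpha_j\le8p\sqrt u\sum_{j\ge1}\frac u{u_{j-1}}\le16p\sqrt u.$$
Stage $0$ adds at most
$$2p\int_0^{\sqrt u}\min(t,\sqrt A)\,dt=p\{u-(\sqrt u-\sqrt A)^2\}.$$

**Step 4: combining the bounds.** Comparison with (3) yields
$$(\sqrt u-\sqrt A)^2\le17\sqrt u+5\le18\sqrt u.$$
Therefore $u-A\le2\sqrt u\,(\sqrt u-\sqrt A)\le9u^{3/4}$. ∎

### Construction of the hyperprior

Write $H=\sqrt R$. For each integer $S\ge1$, put
$$w(S)=\ell_k(S\wedge H)+6,\qquad \rho(S)=w(S)+\log w(S),\qquad P(S)=S\rho(S),$$
and set $P(0)=0$. The function $\rho$ is nondecreasing and exceeds $8$. Since $\ell_k$ is 1-Lipschitz on $[1,\infty)$, we have $P(S+1)\le4P(S)$ for $S\ge1$.

Define
$$q_j=2^{k-j}\ell_j(S\wedge H)\quad(0\le j<k),\qquad q_k=1.$$
Then $q_{j-1}\ge2q_j$. Let $c_0=0$ and $c_j=S/q_j$ for $1\le j\le k$. The blocks $B_j=\{i:c_{j-1}<i\le c_j\}$, some possibly empty, partition $\{1,\dots,S\}$. Set
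$$m_i^S=\rho(S)\,q_{j-1}\qquad(i\in B_j).$$
This sequence is nonincreasing in $i$, takes at most $k$ values, and is at least $\rho(S)$.

**Lemma 7.** For $1\le i\le S\le S'$:

1. $m_i^{S'}\ge m_i^S$;
2. $m_i^S\ge\min\{P(S)/i,\ H\}$;
3. $\sum_{i\le S}\log m_i^S\le P(S)-2S$.

*Proof.* For $j\ge1$ we have $x\ell_j'(x)\le1\le\ell_j(x)$, so each $c_j$ is nondecreasing in $S$. The index of the block containing $i$ can therefore only decrease as $S$ grows. Since $\rho$ and each $q_j$ are nondecreasing in $S$, part 1 follows.

If $i\in B_j$ with $j\ge2$, then $q_{j-1}>S/i$. If $i\in B_1$, use $q_0\ge S\wedge H$. This proves part 2.

For part 3, evaluate every $\ell_j$ at $S\wedge H$. Then
$$\log q_{j-1}=(k-j+1)\log2+\ell_j-1\le(k-j+1)\ell_j.$$
Using $|B_j|\le c_j$, we get
$$\sum_{i\le S}\log m_i^S\le S\Big\{\log\rho+\ell_k+\sum_{d\ge1}(d+1)2^{-d}\Big\}=S(\log\rho+\ell_k+3).$$
Finally, $\log\rho\le1+\log w$, so $\rho-\log\rho\ge\ell_k+5$. ∎

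The hyperparameter is a pair of integers $(S,b)$ with $S\ge0$ and $0\le b\le S\wedge p$. Its profile has $m_i=m_i^S$ for $i\le b$ and $m_i=1$ for $i>b$. Define
$$\pi_{k,R}(S,b)\ \propto\ e^{-P(S)/2-2b}\prod_{i\le b}(m_i^S)^{1/2}.$$
The pair $(0,0)$ has weight one. By Lemma 7(3), the other weights sum to at most $\sum_{S\ge1}\sum_{b\ge0}e^{-S-2b}<1$. The hyperprior is therefore proper, even for $p=\infty$, and gives the zero profile mass at least $1/2$.

The posterior probabilities are
$$\omega(S,b)\ \propto\ \exp\Big\{\frac12\sum_{i\le b}\Big(1-\frac1{m_i^S}\Big)Y_i^2-\frac{P(S)}2-2b\Big\}.\tag{4}$$

### Proof of Theorem 5

Write $\mathbb E_\omega$ for the average over $(S,b)$ with the data fixed.

**Step 1: shrinkage of the included signals.** Fix $b\ge1$, $S\ge b$ and a block $j$ for which $I=B_j\cap[1,s\wedge b]$ is nonempty. Put
$$M_j=\rho(S)q_{j-1},\qquad r_j=s\wedge c_j,\qquad X_j=M_j^{-2}\sum_{i\in I}Y_i^2.$$

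Suppose first that $2M_j\le H$. Let $S'$ be the smallest integer at least $S$ with $P(S')\ge2M_jr_j$. Lemma 7(2) gives $m_i^{S'}\ge2M_j$ on $I$. In particular $S'>S$, so
$$P(S')\le4P(S'-1)\le8M_jr_j.$$
By (4) and Lemma 7(1),
$$\omega(S\mid b)\le\frac{\omega(S,b)}{\omega(S',b)}\le e^{-P(S)/2}\exp\{-M_j(X_j-16r_j)/4\}.$$
Since $xe^{-Mx/4}\le2/M$ for $x\ge0$,
$$\omega(S\mid b)\,(X_j-16r_j)_+\le\frac2{M_j}\,e^{-P(S)/2}.$$

We have $\sum_j2/M_j\le1$ and $\sum_{S\ge1}e^{-P(S)/2}\le1$. The $c_j$ at least double at each step, so the $r_j$ of the blocks meeting $[1,s]$ sum to at most $3s$. The blocks with $2M_j\le H$ thus contribute at most $48s+1$ to $\mathbb E_\omega\sum_jX_j$.

Blocks with $2M_j>H$ occur only if $R<\infty$. On them $M_j^{-2}\le\min(1,4/R)$, and $\min(1,4/R)\,\mathbb E_\theta Y_i^2\le5$. Altogether,
$$\mathbb E_\theta\mathbb E_\omega\sum_{i\le s\wedge b}\frac{Y_i^2}{m_i^2}\le54s.\tag{5}$$

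**Step 2: omitted signals.** Let $U=\sum_{b<i\le s}Y_i^2$ and $\gamma=1-1/\rho(s)$. For $b<s$, compare $(S,b)$ with $(S\vee s,s)$. Equation (4) and Lemma 7(1) give
$$\omega(S,b)\,e^{\gamma U/2}\le\omega(S\vee s,s)\,e^{P(s)/2+2s}.$$
At most $s(s+1)$ pairs are compared with any one pair, and $U=0$ when $b\ge s$. Hence
$$\mathbb E_\omega e^{\gamma U/2}\le1+s(s+1)e^{P(s)/2+2s}\le e^{P(s)/2+4s}.$$
By Jensen's inequality and $\rho(s)>8$,
$$\mathbb E_\omega U\le\frac{P(s)+8s}\gamma\le s\{\rho(s)+11\}.\tag{6}$$

**Step 3: included noise.** For $t\ge1$, let $\chi_t=\sum_{s<i\le s+t}\varepsilon_i^2$. Comparing $(S,s+t)$ with $(S,s)$ and summing over $S$ gives
$$\omega(b=s+t)\le\min(1,e^{\chi_t/2-2t})\le e^{\chi_t/4-t}.$$
Given the data and $b=s+t$, a posterior draw $\vartheta$ has expected squared norm at most $t+\chi_t$ on the coordinates $i>s$. Since $\mathbb E[(t+\chi_t)e^{\chi_t/4}]=3t\,2^{t/2}$,
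$$\mathbb E\sum_{i>s}\vartheta_i^2\le3\sum_{t\ge1}t(\sqrt2/e)^t\le7.\tag{7}$$

**Step 4: combining the bounds.** For $i\le s$, write
$$\vartheta_i-\theta_i=\varepsilon_i-Y_i/m_i+\sqrt{f_i}\,\xi_i,$$
where the $\xi_i$ are standard normal and independent of $(Y,S,b)$. Minkowski's inequality and (5)–(7) yield
$$\mathbb E\|\vartheta-\theta\|^2\le s\big(\sqrt{\rho(s)+65}+2\big)^2+7.$$
As $\rho(s)=\bar\ell+6+\log(\bar\ell+6)$ and $\bar\ell\ge1$, this is at most $s(\bar\ell+C\bar\ell^{1/2})$. Markov's inequality gives the contraction statement. ∎

**The example in Remark 1.** There the posterior has the form (4), with no parameter $S$, with $P=0$, and with $1+R$ in place of $m_i^S$. The left side of (5) is at most $s/(1+R)$. Steps 2–4 apply with $\gamma=1/2$ and give risk at most $Cs$.

## Appendix B. Proof of Theorem 2

### An auxiliary bound

We use one published result. If $Z_1,\dots,Z_N$ are i.i.d. with mean zero and variance one, then their Euclidean projection onto the monotone cone has expected squared norm $\sum_{j\le N}1/j$ (Soloff, Guntuboyina and Pitman, 2018, Corollary 3.3).

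Suppose that $\theta_i=0$ for $i>r$. Let $\zeta=(\varepsilon_i^2-1)_{i>r}$, and let $D$ be the norm of its projection onto the nonincreasing cone. Then $\mathbb ED^2\le2\log(ep)$, and $\langle a,\zeta\rangle\le D\|a\|$ for every nonincreasing vector $a$.

For a nonincreasing profile, let $F=(\sum_{i>r}f_i^2)^{1/2}$, and let $L_{>r}$ be the part of $L$ with $i>r$. Since $\log(1-f)\le-f-f^2/2$ and $f_i^2\le f_i$,
$$L_{>r}\le DF-\tfrac12F^2\le\tfrac12D^2,\qquad\sum_{i>r}f_i^2\varepsilon_i^2\le F^2+DF.\tag{8}$$

### The upper bound

Fix $\theta\in\Theta_\downarrow(s,R)$ and take $r=s$. For $h>1$, define a competitor by $m_i'=h\hat m_i$ for $i\le s$ and $m_i'=1$ for $i>s$. Put $T=\sum_{i\le s}Y_i^2/\hat m_i$. Then
$$L(v';Y)-L(\hat v;Y)=(1-1/h)T-s\log h-L_{>s}(\hat v;Y).\tag{9}$$
Also, since $\hat\theta_i-\theta_i=\varepsilon_i-Y_i/\hat m_i$,
$$\Big\{\sum_{i\le s}(\hat\theta_i-\theta_i)^2\Big\}^{1/2}\le\sqrt T+\Big(\sum_{i\le s}\varepsilon_i^2\Big)^{1/2}.\tag{10}$$

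**Case 1: $\hat m_s>1$.** Here $v'\in\mathcal V_k^\downarrow$, so (9) is nonpositive. Taking $h=2$ and using (8) gives
$$2T+2F^2-4DF\le4s\log2.$$
By (8) and (10), the loss is at most
$$2T+2\sum_{i\le s}\varepsilon_i^2+F^2+DF\ \le\ 4s\log2+2\sum_{i\le s}\varepsilon_i^2+\tfrac{25}4D^2.$$
This case contributes at most $5s+13\log(ep)$ to the risk.

**Case 2: $\hat m_s=1$.** Now $L_{>s}=0$, and there is no loss beyond coordinate $s$. The competitor is feasible unless it has $k+1$ values $M_1>\dots>M_{k+1}=h$ on $[1,s]$.

In that event, let $N_1,\dots,N_{k+1}$ be the block sizes. Raising block $j+1$ to the level $M_j$ restores feasibility and lowers $L$ by at most $N_{j+1}\log(M_j/M_{j+1})$. By Cauchy–Schwarz,
$$\sum_{j=1}^k\{N_{j+1}\log(M_j/M_{j+1})\}^{1/2}\le(s\log\hat m_1)^{1/2}.$$
So some $j$ costs at most $s\log\hat m_1/k^2$. Whether or not merging is needed, (9) gives
$$(1-1/h)T\le s\log h+s\,k^{-2}\log\hat m_1.$$

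If $\hat m_1>1$, the level of the first block can be perturbed in both directions. It therefore equals the average of $Y_i^2$ over that block. Hence $\hat m_1\le2R+2Z$, where
$$Z=\max_{b\le s}b^{-1}\sum_{i\le b}\varepsilon_i^2.$$
Doob's $L^2$ inequality for the reverse martingale of averages gives $\mathbb EZ\le2\sqrt3$. By Jensen's inequality, $\mathbb E\log(2R+2Z)\le\log(10R)$.

Taking $h=2+u$, we obtain
$$\mathbb E[T;\ \hat m_s=1]\le s\Big(1+\frac1{1+u}\Big)\{u+\log(2+u)+\log10\}.$$
By (10) and Minkowski's inequality, this case contributes at most $su+Cs(1+\sqrt u)$. The upper bound follows.

If $k\ge s$, merging is never needed. Taking $h=2$ in Case 2 then proves Remark 2.

### The lower bound

By enlarging $C$, we may assume that $u$ exceeds a large universal constant.

**Step 1: the signal.** Put
$$\Delta=ku,\qquad g'=\Big\lceil\frac s{k\Delta}\Big\rceil,\qquad g=\Big\lfloor\frac{s-g'}k\Big\rfloor.$$
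Then $g\ge s/k-s/(k^2\Delta)-1$, so
$$(s-k)u-s\le g\Delta\le su.\tag{11}$$
If $g=0$, the claimed bound is trivial by (11). Assume $g\ge1$.

From left to right, form a group $G_k$ of size $g'$, followed by groups $G_{k-1},\dots,G_0$ of size $g$. They occupy the first $r=g'+kg\le s$ coordinates. Let $\theta_i=\sqrt{a_j}$ on $G_j$ and $\theta_i=0$ for $i>r$, where
$$a_0=(1-u^{-1/4})\Delta,\qquad a_j=e^{j\Delta}\quad(1\le j\le k).$$
Since $a_k=R$, this signal lies in $\Theta_\downarrow(s,R)$.

Put $\Delta'=\Delta-3\log\Delta-4$. As $u^{-1/4}\Delta\ge\Delta^{3/4}$ and $\Delta\ge u$ is large,
$$\Delta'-a_0\ge\tfrac12u^{-1/4}\Delta.\tag{12}$$

**Step 2: comparison with the profile that omits $G_0$.** Define
$$d_i(m)=\frac{Y_i^2}m-1-\log\frac{Y_i^2}m\ \ge0.$$
This is the $i$th term of $Q$, up to a quantity that does not depend on $m$. Compare $\hat v$ with the profile that has $m_i=a_j$ on $G_j$ for $j\ge1$ and $m_i=1$ elsewhere. By (8),
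$$\Gamma:=\sum_{i\le r}d_i(\hat m_i)-\sum_{i\in G_0}d_i(1)\ \le\ \sum_{j\ge1}\sum_{i\in G_j}d_i(a_j)+\tfrac12D^2.\tag{13}$$

For $a\ge1$ and $Y\sim N(\sqrt a,1)$, we have $\mathbb E|\log(Y^2/a)|\le6$. Indeed, the positive part has mean at most $\mathbb EY^2/a\le2$. The density of $Y/\sqrt a$ is at most $1/2$ on $[-1/2,1/2]$. Hence $\mathbb P(|Y|\le x\sqrt a)\le2x$ for $0<x\le1$, and the negative part has mean at most $4$.

Put $E_0=\sum_{i\in G_0}|d_i(1)-a_0|$. This moment bound, (13) and $s\ge\log(ep)$ give
$$\mathbb E\Gamma\le Cs,\qquad\mathbb EE_0\le Cg\sqrt\Delta\le Cs\sqrt u.\tag{14}$$

**Step 3: most of $G_0$ is omitted.** Call $i\in G_j$ *good* if $|\varepsilon_i|\le\sqrt{a_j}/2$. For such $i$ we have $Y_i^2/a_j\in[1/4,9/4]$. Let $\beta_j$ be the fraction of $G_j$ that is not good, and let $\beta=\sum_j\beta_j$. Chebyshev's inequality gives
$$\mathbb E\beta\le4\sum_ja_j^{-1}\le9/\Delta.$$

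Put $\mu_0=1$, $\mu_j=a_j/(8\Delta^2)$ for $1\le j\le k$, and $\mu_{k+1}=\infty$. A good $i\in G_j$ satisfies two bounds.

* If $j<k$ and $m>\mu_{j+1}$, then $d_i(m)\ge\log\{a_{j+1}/(18\Delta^2a_j)\}-1\ge\Delta'$.
* If $j\ge1$ and $m\le\mu_j$, then $Y_i^2/m\ge2\Delta^2$, so $d_i(m)\ge\Delta^2$.

Some interval $(\mu_j,\mu_{j+1}]$, $0\le j\le k$, contains none of the $\hat m_i$. Let $N$ be the number of $i\in G_0$ with $\hat m_i>1$.

If $j\ge1$, the two bounds give
$$\sum_{i\in G_j}d_i(\hat m_i)\ge(1-\beta_j)g\Delta'.$$
For $j=k$, this uses $g'\Delta\ge g$. We also have $\sum_{G_0}d_i(1)\le ga_0+E_0$ and $N\le g$.

If $j=0$, the coordinates of $G_0$ with $\hat m_i=1$ cancel in $\Gamma$. At least $N-\beta_0g$ of the other $N$ coordinates have $d_i(\hat m_i)\ge\Delta'$.

In either case,
$$\Gamma\ge N(\Delta'-a_0)-\beta g\Delta-E_0.$$
Taking expectations and using (12) and (14), we obtain $\Delta\,\mathbb EN\le Csu^{3/4}$.

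**Step 4: the risk.** The estimator vanishes on $g-N$ coordinates of $G_0$. By (11),
$$\mathbb E\|\hat\theta-\theta\|^2\ge a_0(g-\mathbb EN)\ge(1-u^{-1/4})g\Delta-\Delta\,\mathbb EN\ge(s-k)u-Csu^{3/4}.\qquad∎$$

## Appendix C. Proof of Corollary 4

Fix the hyperprior $\pi$. For $y\in\mathbb R^s$, define
$$Z(y)=\int\exp\{L(v;(y,\varepsilon_{s+1},\varepsilon_{s+2},\dots))/2\}\,\pi(dv),\qquad W_s(y)=\mathbb E\log Z(y).$$
Here $L=\sum_i(f_iy_i^2-\log m_i)$ is a finite sum for each profile. Finite support also gives
$$Z(y)\ge Z_0:=\int\prod_im_i^{-1/2}\,\pi(dv)>0.$$
Thus $W_s(0)\ge-s$ for all large $s$.

Each factor $m_i^{-1/2}e^{f_i\varepsilon_i^2/2}$ has mean one. Jensen's inequality therefore gives
$$W_s(y)\le\log\mathbb EZ(y)\le\tfrac12\sup_{v\in\mathcal V_k}L(v;y),$$
where the last supremum is taken in dimension $s$.

The function $\log Z$ is convex and even in each coordinate. Its gradient consists of the first $s$ coordinates of the posterior mean, and the $i$th of these is bounded in absolute value by $|y_i|$. Hence, for signals supported on $[1,s]$, the vector $\nabla W_s(Y_1,\dots,Y_s)$ is the conditional expectation of those coordinates given $Y_1,\dots,Y_s$. Its risk is no larger than that of the posterior mean.

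Lemma 6, applied with $p=s$ and $R=\infty$, now yields
$$\max_{r\le s}\frac{\mathcal R(r,\infty)}r\ge(1-o(1))\,\ell_k(s).$$
If $\mathcal R(r,\infty)=\infty$ for some $r$, the same holds for all larger $r$, and the claim is immediate. Otherwise the maximizing $r$ tends to infinity with $s$. Since $\ell_k(r)\le\ell_k(s)$, the limit superior is at least one.

Theorem 5 with $p=R=\infty$ shows that $\pi_{k,\infty}$ attains this value. ∎
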